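# Deconvolution Regression Based on Right Censored Data with Unknown Error Distribution: A Sharp Threshold Under Constant Variance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate a regression function $m$ when the covariate is contaminated by an independent error and then right censored. The error and censoring distributions are unknown, and there are no replicates, instruments or validation data.

We assume that the latent covariate is non-negative, with a density that is positive on the follow-up interval $[0,\tau]$, including at $0$. This density and $m$ have Hölder smoothness $k>3$ there, and bounded variation elsewhere. The response has light tails and constant conditional variance. The function $m$ meets the level $m(0)$ only with non-zero slope, and not at $\tau$.

The problem is governed by the ratios $m'(0)/m'(x)$ at the points where $m(x)=m(0)$. If all ratios are below $k+3/2$, then $m$ is identified on $[0,\tau]$ for every error distribution that could be deconvolved there if it were known. This threshold cannot be raised.

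Now let the error be ordinary smooth of order $\beta>1/2$ with a one-sided inverse, as gamma and Laplace errors are. Suppose that at most one ratio exceeds $3/2$ and none exceeds $\bar\rho\in[3/2,k+3/2)$. Over sufficiently large Hölder balls, the minimax rate in uniform norm is then
$$n^{-(k+3/2-\bar\rho)/(2k+2\beta+5)}$$
up to logarithms. One estimator attains it without knowing $\beta$ or $\bar\rho$. If the third conditional central moment is also constant, the threshold disappears. We also give a logarithmic upper bound for normal errors.

## 1. INTRODUCTION

Kernel, spline and series estimators of a regression function are all biased when the covariate is measured with error. The usual remedy is deconvolution, which requires the error distribution. Ozkan [1] studied deconvolution regression when the contaminated covariate is a duration subject to right censoring. In the simulations of [1], kernels built for exponential and for normal errors were each applied to both kinds of data, and the choice made little difference. This raises the question of whether the error distribution is needed at all, even when follow-up is finite.

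We answer this question for smooth models in which the latent density jumps at the origin and the response has constant variance. The answer depends on the shape of $m$. At a point where $m$ crosses its initial level, the variance restriction reduces to an Euler differential equation with exponents given by
$$\lambda^2+(3-2\rho)\lambda+2(\rho-1)^2=0,\qquad \rho=m'(0)/m'(x). \tag{1.1}$$
For $\rho>3/2$ the roots have real part $\rho-3/2$, and the equation has growing solutions. These first slow the rate of convergence. At $\rho=k+3/2$ they become as smooth as the model, and identification can fail.

Section 1 continues with earlier work and the estimator. Section 2 proves identification and upper bounds. Section 3 proves that the threshold and the exponent are sharp. Section 4 lists what remains open.

### 1.1 Literature Review

For a known ordinary smooth error of order $\beta$, Fan and Truong [2] obtained the optimal rate $n^{-k/(2k+2\beta+1)}$. For normal errors they obtained $(\log n)^{-k/2}$. Chakrabarty [3] and Ozkan [1] combined deconvolution with right censoring, the latter through the censoring weights of Satten and Datta [4]. All of this work takes the error distribution as known. We use the model of [1], but none of its theorems.

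An unknown error distribution is usually estimated from extra data, such as replicates [5]. Schennach and Hu [6] showed that, without extra data, the uncensored model with fully independent errors is identified outside a specific parametric family. Gassiat, Le Corff and Lehéricy [7] proved identification under tail conditions. Capitao-Miniconi, Gassiat and Lehéricy [8] obtained logarithmic rates for the support of a noisy signal, which covers regression graphs. These results need a response error independent of the covariate, and they use the uncensored distribution. We restrict only two or three conditional moments, and use only observations up to $\tau$.

Several of our tools come from elsewhere. Eliminating an unknown filter by cross-convolving two outputs is the cross-relation method of Xu, Liu, Tong and Kailath [9], and the contrast in [7] has the same spirit. Kneip, Simar and Van Keilegom [10] used a jump at the boundary to identify an unknown normal error variance. Fitting in a multiscale norm goes back to Nemirovski [11].

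### 1.2 Model Construction

We observe $n$ independent copies of $(W,\delta,Z)$, where
$$Z=m(X)+\varepsilon,\qquad Y=X+E,\qquad W=\min(Y,C),\qquad \delta=I(Y\le C).$$
Here $X\ge0$ has density $f$, the error $E$ has law $g$ and characteristic function $\varphi$, and $C$ has distribution function $G$.

Let $\sigma^2$ be the conditional variance of $Z$, and $\sigma_3$ its third conditional central moment when this is constant. The conditional moments of $Z$ are
$$\mu_0=1,\qquad \mu_1=m,\qquad \mu_2=m^2+\sigma^2,\qquad \mu_3=m^3+3\sigma^2m+\sigma_3 .$$
Put $F_j=f\mu_j$, extended by zero to the negative axis. Whatever $g$ is,
$$\mathbb E\big[f(y-Y)\{Z^j-\mu_j(y-Y)\}\big]=(F_j*g*f)(y)-(f*g*F_j)(y)=0. \tag{1.2}$$
Only values $Y\le y$ enter (1.2), so it can be estimated from censored data for $y\le\tau$.

Let $\hat G$ be the Kaplan–Meier estimator of $G$, and let $w_i=\delta_i/\{1-\hat G(W_i-)\}$. For a candidate $\tilde\theta=(\tilde f,\tilde m,\tilde\sigma^2)$, with $\tilde\sigma_3$ added when $j=3$ is used, define
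$$r_j(y;\tilde\theta)=\frac1n\sum_{i=1}^n w_i\,\tilde f(y-W_i)\{Z_i^j-\tilde\mu_j(y-W_i)\}.$$
We measure these residuals by
$$\|r\|_*=\sup_{y<y'\le\tau}\frac{|r(y')-r(y)|}{\varpi(y'-y)},\qquad \varpi(t)=\min\{1,\max(t,n^{-1/2})\}^{1/2}.$$

Let $\Theta$ be the set of parameters allowed by Assumption B below. Fix a sequence in $\Theta$ that is dense for the distance $\sum_j\|F_j-\tilde F_j\|_{L^1}$. We propose as $\hat\theta=(\hat f,\hat m,\ldots)$ the first term of this sequence at which
$$\max_j\|r_j(\cdot\,;\tilde\theta)\|_* \tag{1.3}$$
is within $1/n$ of its infimum over the sequence. The estimator involves no kernel, no bandwidth and no feature of $g$.

## 2. THE RATE OF CONVERGENCE

Fix $k>3$, $\tau>0$ and $L\ge1$. The space $C^s$ consists of functions with $\lceil s\rceil-1$ derivatives, the last being Hölder of order $s-\lceil s\rceil+1$. We write $\|\cdot\|$ for the uniform norm on $[0,\tau]$. Constants denoted by $K$, or implied by $\lesssim$ and $O(\cdot)$, depend only on fixed parameters.

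**Definition 2.1 (Return).** A *return* of $m$ is a point $x\in(0,\tau)$ with $m(x)=m(0)$. Its *ratio* is $\rho=m'(0)/m'(x)$. A return is *steep* if $\rho>3/2$.

For example, $e^{-cx}\sin x$ has ratio $e^{2\pi c}$ at $x=2\pi$.

**Definition 2.2 (Ordinary smooth error).** For $\beta>1/2$, we write $g\in\mathcal G_\beta$ if, for real $t$,
$$|1/\varphi(t)|\le L(1+|t|)^\beta,\qquad |(1/\varphi)'(t)|\le L(1+|t|)^{\beta-1},$$
and $1/\varphi$ extends continuously to an analytic function of polynomial growth in the upper half-plane.

The last condition says that the inverse of $g$ is one-sided. Gamma laws of shape $\beta$ qualify, and so do Laplace laws with $\beta=2$.

**Definition 2.3 (Deconvolvable error).** The law $g$ is *deconvolvable* if every bounded integrable $D$ with $D=0$ on $(-\infty,0)$ and $D*g=0$ on $(-\infty,\tau]$ vanishes almost everywhere on $[0,\tau]$.

This is the uniqueness property that deconvolution needs when $g$ is known. It holds if the support of $g$ has a finite lowest point that is at most $0$, because lower endpoints of supports add under convolution [12]. It holds for normal laws by analyticity, and for $\mathcal G_\beta$ by (2.13) below.

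**Assumption A**

- **(A1)** $E$ is independent of $(X,Z)$, $C$ is independent of $(X,Z,E)$, and $P(W\ge\tau)\ge1/L$.
- **(A2)** $\mathbb E(\varepsilon|X)=0$, $\mathbb E(\varepsilon^2|X)=\sigma^2$, and $\mathbb E(e^{|\varepsilon|/L}|X)\le L$.

**Assumption B**

- **(B1)** The $C^k[0,\tau]$ norms of $f$ and $m$ are at most $L$, and $f\ge1/L$ on $[0,\tau]$.
- **(B2)** On $[0,\infty)$, the density $f$ and the function $m$ are right-continuous, with supremum norm and total variation at most $L$. Also $0\le\sigma^2\le L$, and $|\sigma_3|\le L$ when $\sigma_3$ is used.

**Assumption C**

- **(C1)** $|m(x)-m(0)|+|m'(x)|\ge1/L$ on $[0,\tau]$, and $|m(\tau)-m(0)|\ge1/L$.
- **(C2)** At most $J$ returns are steep, and every ratio is at most $\bar\rho$.

**Assumption D**

- **(D1)** $\mathbb E(\varepsilon^3|X)=\sigma_3$ is constant. This holds if $\varepsilon$ is independent of $X$ or conditionally symmetric.

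We treat two settings together, each with an effective smoothness $k_*$.

- **Setting I.** Assumptions A, B and C hold with $3/2\le\bar\rho<k+3/2$, and (1.3) uses $j=1,2$. Put
$$k_*=k\Big(1-\frac{\bar\rho-3/2}{k}\Big)^J,$$
so that $k_*=k+3/2-\bar\rho$ when $J=1$.
- **Setting II.** Assumptions A, B, (C1) and D hold, and (1.3) uses $j=1,2,3$. Put $k_*=k$.

### 2.1 General Error Distribution

**Theorem 2.1 (Identification and consistency).** In either setting, let $g$ be deconvolvable. Then $\mathbb E\|\hat m-m\|^2\to0$. Moreover, any model that satisfies A and B (and D in Setting II) and gives the same law of $(W,\delta,Z)$ has the same regression function on $[0,\tau]$.

The proof needs four lemmas. For $\theta,\tilde\theta\in\Theta$, define
$$D_j=F_j*\tilde f-\tilde F_j*f .$$
These functions vanish on $(-\infty,0]$. They are uniformly bounded, Lipschitz and integrable. Put $\xi_n=\sqrt{\log n/n}$.

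**Lemma 2.1.** In either setting, with probability $1-O(1/n)$, the functions $D_j$ formed with $\tilde\theta=\hat\theta$ satisfy $\|D_j*g\|_*\lesssim\xi_n$.

*Proof.* Let $\hat P_j(y)=n^{-1}\sum_i w_iZ_i^jI(W_i\le y)$ and $P_j(y)=\mathbb E[Z^jI(Y\le y)]$. We first show that $\|\hat P_j-P_j\|_*\lesssim\xi_n$.

Start with the true weights $w^\circ=\delta/\{1-G(W-)\}$, which are at most $L$ when $W\le\tau$. Let $V$ be the positive or negative part of $Z^j$. For an interval $I\subset(-\infty,\tau]$, the variable $w^\circ V1_I(W)$ has mean $\mathbb E[V1_I(Y)]$. Its second moment is $\lesssim P(Y\in I)\lesssim\min(1,|I|)$.

Truncating at $|Z|\le K\log n$ changes the sample with probability $O(1/n)$, and changes the means by $O(1/n)$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $\tau$ or quantiles of $Y$ at levels $i/n$. All their deviations are
$$\lesssim \xi_n\sqrt{P(Y\in I)}+(\log n)^4/n$$
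with probability $1-O(1/n)$. Since $V\ge0$, bracketing extends this to all $I$. The bound is $\lesssim\xi_n\varpi(|I|)$.

By Bitouzé, Laurent and Massart [13], there is an absolute constant $K$ such that
$$P\Big(\sqrt n\sup_y P(Y>y)\,|\hat G(y)-G(y)|>u\Big)\le2.5\,e^{-2u^2+Ku}.$$
Hence $|w_i-w_i^\circ|\lesssim\xi_nw_i^\circ$ for all $W_i\le\tau$, with probability $1-O(1/n)$. Using $w_i$ therefore adds another $O(\xi_n\varpi(|I|))$, which proves the claim.

Next, $r_j=\hat P_j*d\tilde f-\hat P_0*d\tilde F_j$, and the same expression with $P_j,P_0$ equals $D_j*g$. The measures $d\tilde f$ and $d\tilde F_j$ have bounded variation and are supported on $[0,\infty)$. Thus
$$\sup_{\tilde\theta\in\Theta}\|r_j(\cdot\,;\tilde\theta)-D_j*g\|_*\lesssim\xi_n .$$
As $\tilde\theta$ approaches $\theta$ within the dense sequence, $D_j\to0$ uniformly. The infimum of (1.3) is therefore $O(\xi_n)$, and the lemma follows. ∎

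We next introduce a local weak norm. Fix an integer $p\ge1$. A *test function* is a $C^\infty$ function $\psi$, supported in $[0,1]$, whose derivatives of orders $0,\dots,p$ are bounded by $1$. For $I=[x,x+h]$, put
$$\psi_I(y)=h^{-1}\psi\Big(\frac{y-x}h\Big),\qquad N_I(u)=\sup_\psi\Big|\int u\,\psi_I\Big|.$$
This is a norm on polynomials of degree at most $k+2$. For any such polynomial $\pi$, equivalence of norms gives
$$\sup_I|u|\lesssim N_I(u)+\sup_I|u-\pi|. \tag{2.1}$$

The next three lemmas are deterministic. In them, $\theta,\tilde\theta\in\Theta$, the function $m$ satisfies (C1), and for some small $h_0>0$,
$$N_I(D_j')\lesssim|I|^{k+2}\quad\text{whenever } I\subset(-\infty,\tau],\ \ h_0\le|I|\le1. \tag{2.2}$$

Let $b=\tilde f(0)/f(0)$, and let $\kappa$ solve the Volterra equation $f(0)\kappa+f'*\kappa=\tilde f'-bf'$. Then
$$\tilde f=bf+\kappa*f\quad\text{on }[0,\tau].$$
Gronwall's inequality bounds $\kappa$, and differentiating the equation bounds it in $C^{k-1}$. Define $S$ by $S'''=\kappa$ and $S(0)=S'(0)=S''(0)=0$, so that $S$ is bounded in $C^{k+2}$. Put
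$$Q=S'',\qquad M(x)=\sup_{[0,x]}|Q|,\qquad v=\frac{m-m(0)}{m'(0)},$$
$$A_l(x)=\int_0^x\kappa(x-u)f(u)\{m(x)-m(u)\}^l\,du .$$

**Lemma 2.2.** On $[0,\tau]$ we have
$$|m-\tilde m|\lesssim M+h_0^k,\qquad |A_2|\lesssim M^2+h_0^k . \tag{2.3}$$
In Setting II, also $|A_3|\lesssim M^2+h_0^k$. More precisely,
$$A_2=e+\varsigma\tilde f+O(x^2M^2+h_0^{2k}), \tag{2.4}$$
where the constant $\varsigma$ is $O(h_0^k)$, and $N_I(e)\lesssim|I|^{k+2}$ for $I\subset[0,\tau]$ with $h_0\le|I|\le1$. Finally,
$$\frac{A_2}{f(0)m'(0)^2}=v^2S''-2vS'+2S+c_1v^2S'+(c_2v+c_3v^2)S+\sum_{j=0}^2v^{2-j}(\omega_j*S), \tag{2.5}$$
with bounded constants $c_i$, and with $\omega_j$ bounded in $C^{k-3}$.

*Proof.* Let $e_j=bF_j+\kappa*F_j-\tilde F_j$, which is bounded in $C^k[0,\tau]$. Since $e_j*f=D_j$, we have $f(0)e_j+f'*e_j=D_j'$. So $e_j$ is a multiple of $D_j'$ plus the convolution of $D_j'$ with a bounded kernel on $[0,\tau]$. It therefore inherits (2.2), and (2.1) gives $\|e_j\|\lesssim h_0^k$.

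Put $\Delta=m-\tilde m$, $\varsigma=\tilde\sigma^2-\sigma^2$ and $e=e_2-2me_1$. Expanding the powers in $A_l$ gives
$$A_1=\tilde f\Delta-e_1,\qquad A_2=\tilde f\Delta^2+\varsigma\tilde f+e,$$
and, in Setting II,
$$A_3=\tilde f\,(\Delta^3+3\varsigma\Delta+\sigma_3-\tilde\sigma_3)+O(h_0^k).$$
At $x=0$ every $A_l$ vanishes, so $\varsigma$ and $\sigma_3-\tilde\sigma_3$ are $O(h_0^k)$. Integration by parts gives $|A_1(x)|\lesssim xM(x)$. This proves (2.3), (2.4) and the bound on $A_3$. To bound $N_I(e)$, replace $m$ on $I$ by a tangent line, at a cost of $O(|I|^2h_0^k)$.

For (2.5), write $A_2/m'(0)^2=v^2(\kappa*f)-2v\,\kappa*(fv)+\kappa*(fv^2)$. Then apply
$$\kappa*u=u(0)S''+u'(0)S'+u''(0)S+u'''*S$$
to $u=f,fv,fv^2$, using $v(0)=0$ and $v'(0)=1$. ∎

By (B1) and (C1), there are $O(1)$ returns, and they are uniformly separated from each other and from $0$ and $\tau$. Their ratios satisfy $L^{-2}\le|\rho|\le L^2$. Also, $|v(x)|$ is at least a constant times the distance from $x$ to the zeros of $v$.

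Let $x_*$ be $0$ or a return, and let $\rho=1/v'(x_*)$. Fix a small $d>0$. Choose one side of $x_*$, the right side if $x_*=0$, and write $x=x_*\pm s$ with $0\le s\le2d$. Let $y(s)$ be $S(x)$ minus its quadratic Taylor polynomial at $x_*$. Thus
$$y''(s)=Q(x)-Q(x_*).$$
Put $\alpha=\min(1,k-3)$ and $M_s=M(\max(x,x_*))$, and define
$$\Lambda y=\rho^{-2}s^2y''-2\rho^{-1}sy'+2y,\qquad \chi(s)=h^k+s^\alpha M_s .$$

**Lemma 2.3.** Let $h_0\le h\le d$. If $x_*\ne0$, suppose that $M_s\lesssim s^3$ for $s\ge h$. Then, with constants independent of $d$,
$$|y''|\lesssim\chi(h)\ \text{ on }[0,h],\qquad |\Lambda y(s)|\lesssim s^2\chi(s)\ \text{ on }[h,2d].$$

*Proof.* We have $v(x)=\pm s/\rho+O(s^2)$, and $v$ is bounded in $C^3$. The function $(\omega_j*S)''=\omega_j*Q$ is Hölder of order $\alpha$, with constant $O(M_s)$. Taylor expansion of (2.5) therefore gives
$$\frac{A_2(x)}{f(0)m'(0)^2}=\Lambda y(s)+\text{a quadratic polynomial}+O(s^{2+\alpha}M_s).$$
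In (2.4), the term $\varsigma\tilde f$ is affine up to $O(s^2h_0^k)$. The term $x^2M^2$ is $O(s^3M_s)$ for $s\ge h$. This holds by assumption at a return, and because $M_s\lesssim s$ at the origin.

Hence there is one quadratic polynomial $\pi$ such that, for $I=[s-h,s]$ and all $s\ge h$,
$$N_I(\Lambda y+\pi)\lesssim s^2\chi(s).$$
Since $y\in C^{k+2}$, the function $\Lambda y$ is within $O(s^2h^k)$ of a polynomial on $I$. By (2.1),
$$|\Lambda y+\pi|\lesssim s^2\chi(s)\quad\text{on }I. \tag{2.6}$$

Take $I=[0,h]$. The Taylor polynomial of $y$ at $0$ contains only powers $s^l$ with $l\ge3$, and
$$\Lambda s^l=\rho^{-2}\{2(\rho-l/2)^2+l(l-2)/2\}\,s^l .$$
This multiplier is bounded away from zero. So (2.6) bounds each monomial of $\pi$, and each monomial of that Taylor polynomial, by $O(h^2\chi(h))$ on $[0,h]$. This gives the first claim. It also gives $|\pi(s)|\lesssim s^2\chi(h)$ for $s\ge h$, and the second claim follows from (2.6). ∎

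Set $\mathbf y=(y_1,y_2)^T=(y/s^2,\,y'/s)^T$. Lemma 2.3 gives $|\mathbf y(h)|\lesssim\chi(h)$ and, for $s\ge h$,
$$s\,\mathbf y'=H\mathbf y+O(\chi),\qquad y''=2\rho y_2-2\rho^2y_1+O(\chi),\qquad H=\begin{pmatrix}-2&1\\-2\rho^2&2\rho-1\end{pmatrix}. \tag{2.7}$$

The characteristic equation of $H$ is (1.1). For $\rho\le3/2$, its roots have non-positive real parts, and those on the imaginary axis are simple. For $\rho\ge3/2$, they are non-real conjugates $\lambda,\bar\lambda$ with real part $\rho-3/2$. Put $a=\max(\rho-3/2,0)$. Uniformly for $\rho$ in a compact set,
$$|u^H|\lesssim u^a\quad\text{for }u\ge1,\ \text{ and for all }u>0\text{ if }\rho\ge3/2. \tag{2.8}$$

**Lemma 2.4 (Stability).** In either setting, (2.2) implies
$$\|m-\tilde m\|\lesssim\ell^Kh_0^{k_*},\qquad \ell=\log(1/h_0).$$

*Proof.* By (2.3), it suffices to bound $M(\tau)$. We move from left to right, choosing $d$ small first and then $h_0$ small. At each step we may assume that the bound already obtained for $M$ is as small as required.

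*Step 1: to the right of $x_*$.* Take $h=\max\{h_0,M(x_*)^{1/k}\}$.

At a return, $|Q|\le h^k$ on $[x_*-h,x_*]$. Taylor expansion and equivalence of norms then give $M_s\lesssim s^k$ for $s\ge h$, so Lemma 2.3 applies. At the origin, Lemma 2.3 gives $M_h\lesssim h^k+h^\alpha M_h$. In both cases $\chi(h)\lesssim h^k$.

Variation of constants in (2.7) yields
$$M_s\lesssim (s/h)^ah^k+\int_h^s(s/u)^a\chi(u)\frac{du}u+s^\alpha M_s .$$
Absorb the last term and divide by $s^a$:
$$s^{-a}M_s\lesssim\ell h^{k-a}+\int_h^su^{\alpha-1}\,u^{-a}M_u\,du .$$
When $a<k$, Gronwall's inequality gives
$$M(x_*+2d)\lesssim\ell\max\{h_0^k,M(x_*)\}^{1-a/k}. \tag{2.9}$$

*Step 2: a representation near a return.* On either side of a return, put
$$\bar M=M_{2d},\qquad h=\max(h_0,\bar M^{1/3}),\qquad \Xi=h^k\log(1/h)+d^\alpha\bar M .$$
Polynomial approximation of $Q$ gives $\bar M\lesssim M(x_*-d)+d^k$. Since $k>3$, we have $h\le d$, and Lemma 2.3 applies. Moreover,
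$$\Xi\le\ell h_0^k+\eta\bar M, \tag{2.10}$$
where $\eta$ is as small as we wish. We claim that for $0<s\le2d$,
$$Q(x_*\pm s)=Q(x_*)+\operatorname{Re}\{c\,(s/d)^\lambda\}+O(\Xi), \tag{2.11}$$
where $c$ is a complex constant, and the middle term is absent if $\rho\le3/2$.

If $\rho\le3/2$, integrate (2.7) outward from $h$, using (2.8) and $\int_h^{2d}\chi(u)\,du/u\lesssim\Xi$.

If $\rho>3/2$, integrate inward from $2d$. On $[h,2d]$, the vector $\mathbf y$ is then within $O(\Xi)$ of a homogeneous solution. That solution is $O(\Xi)$ at $s=h$, and hence on $(0,h]$ by (2.8). This proves (2.11).

*Step 3: to the left of a return.* For $s\in[d,2d]$ we have $|Q(x_*-s)|\le M(x_*-d)$. The functions $1,u^\lambda,u^{\bar\lambda}$ are linearly independent on $[1,2]$, uniformly for $\rho\in[3/2,L^2]$. Thus (2.11) gives $|Q(x_*)|+|c|\lesssim M(x_*-d)+\Xi$. By (2.10) and (2.11),
$$M(x_*)\lesssim M(x_*-d)+\ell h_0^k .$$

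*Step 4: between these neighbourhoods.* On a remaining interval that starts at $x_0$, the function $|v|$ is bounded below. By (2.3) and (2.5),
$$M(x)\lesssim M(x_0)+h_0^k+\int_{x_0}^xM+M(x)^2 .$$
While $M$ is small, the last term is absorbed, and Gronwall's inequality gives $M(x)\lesssim M(x_0)+h_0^k$. Since $M$ is continuous, this bound persists on the whole interval.

Setting I now follows. Each steep return raises the current bound to a power of at least $1-(\bar\rho-3/2)/k$, by (2.9). All other losses are constants or factors of $\ell$, and there are $O(1)$ of them.

*Step 5: Setting II.* We replace Step 1 at a steep return. Use (2.11) on the right side, and put
$$U(u)=f(u)\{v(x)-v(u)\}^2v(u).$$
The integral $\int_0^x\kappa(x-u)U(u)\,du$ is a bounded linear combination of $A_2(x)$ and $A_3(x)$. It is therefore $O(h_0^k+\bar M^2)$. By parts, it equals $\int_0^xQ(x-u)U'(u)\,du$.

Take $x=x_*+s$ with $d\le s\le2d$. The range $u>s$ contributes $O(M(x_*))$. For $u\le s$,
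$$U'(u)=f(0)\,\partial_u\{(s/\rho-u)^2u\}+O(s^3).$$
Substituting (2.11), we obtain
$$\operatorname{Re}\{c\,\Gamma\,(s/d)^\lambda\}=O\big(d^{-3}\{M(x_*)+h_0^k+\bar M^2\}+\Xi\big),$$
where, by (1.1),
$$\Gamma=\int_0^1\Big(\frac1{\rho^2}-\frac{4u}\rho+3u^2\Big)(1-u)^\lambda du=\frac{2(1-\rho)(\lambda+2-2\rho)}{\rho^2(\lambda+1)(\lambda+2)(\lambda+3)} .$$
This is bounded away from zero, because $\rho\ge3/2$ and $\lambda$ is not real. Hence $|c|$ obeys the same bound.

The term $d^{-3}\bar M^2$ can be absorbed, since $d^{-3}\bar M\lesssim d^{-3}M(x_*)+d^{k-3}$ is small. With (2.10) and (2.11), we get
$$M(x_*+2d)\lesssim M(x_*)+\ell h_0^k .$$
No power is lost, so $M(\tau)\lesssim\ell^Kh_0^k$. ∎

*Proof of Theorem 2.1.* Each $D_j*g$ tends to zero at $-\infty$. So Lemma 2.1 gives $\sup_{y\le\tau}|D_j*g|\to0$ in probability. By the Arzelà–Ascoli theorem, dominated convergence and Definition 2.3, it follows that $\|D_j\|\to0$ in probability.

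Since $N_I(D_j')\le\|D_j\|/|I|$, condition (2.2) holds for any fixed $h_0$ with probability tending to one. Lemma 2.4 and the bound $\|\hat m\|\le L$ give consistency.

Suppose a second model $\tilde\theta$ has the same observable law. It then has the same $G$ on $(-\infty,\tau)$, and so the same $P_j$ on $(-\infty,\tau]$. Identity (1.2) for that model says that $D_j*g=0$ there. Hence $D_j=0$ on $[0,\tau]$, and we let $h_0\to0$ in Lemma 2.4. ∎

### 2.2 Case 1: Normal Distribution

**Theorem 2.2.** In either setting, let $g$ be normal, with mean in $[-L,L]$ and variance in $[1/L,L]$. For every $\eta>0$, uniformly over the model,
$$\mathbb E\|\hat m-m\|^2\lesssim(\log n)^{-3k_*/2+\eta}.$$

*Proof.* Let the mean be $\mu$ and the variance $s^2$. Put $w(x)=e^{-x^2/2s^2}$ and
$$\Phi(z)=\int e^{-zx}w(x)D_j(x)\,dx .$$
This function is bounded and analytic for $\operatorname{Re}z>0$. For real $z$,
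$$(D_j*g)(\mu-s^2z)=(2\pi s^2)^{-1/2}e^{-s^2z^2/2}\Phi(z).$$
On the event of Lemma 2.1, it follows that $|\Phi|\le n^{-1/4}$ on $[R/2,R]$, where $R=c\sqrt{\log n}$, $c$ is small and $n$ is large.

The potential $R^{-1}\int_{R/2}^R\log|(z+u)/(z-u)|\,du$ is bounded by an absolute constant. It is harmonic off the segment, vanishes on the imaginary axis, and is at least $R\operatorname{Re}z/\{2(R+|z|)^2\}$. The maximum principle gives
$$|\Phi(z)|\lesssim\exp\Big\{-c'\log n\,\frac{R\operatorname{Re}z}{(R+|z|)^2}\Big\}. \tag{2.12}$$
Let $\zeta=(k+4)\log\log n$ and $T=c_1(\log n)^{3/4}$. For small $c_1$, (2.12) gives $|\Phi(\zeta+it)|\lesssim e^{-(\tau+1)\zeta}$ when $|t|\le T$.

We need only consider $I\subset[-1,\tau]$. Let $|I|=h$, and take $p>2$. Integration by parts gives
$$\Big|\int e^{(\zeta+it)x}\frac{\psi_I'(x)}{w(x)}\,dx\Big|\lesssim e^{\zeta\tau}h^{-1}(1+h|t|)^{1-p}.$$
Apply Parseval's identity to $\int D_j'\psi_I=-\int(wD_j)(\psi_I'/w)$, and split the integral at $|t|=T$:
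$$N_I(D_j')\lesssim h^{-2}\{e^{-\zeta}+e^{\zeta\tau}(hT)^{2-p}\}.$$
For any $\eta'>0$, a large enough $p$ gives (2.2) with $h_0=(\log n)^{-3/4+\eta'}$. Lemma 2.4 now applies. The exceptional event contributes $O(1/n)$ to the risk. ∎

### 2.3 Case 2: Ordinary Smooth Distribution

**Theorem 2.3.** In either setting, uniformly over the model and over $g\in\mathcal G_\beta$,
$$\mathbb E\|\hat m-m\|^2\lesssim(\log n)^K\,n^{-2k_*/(2k+2\beta+5)} .$$

*Proof.* Take $p\ge\beta+2$, and let $I=[x,x+h]\subset(-\infty,\tau]$ with $n^{-1/2}\le h\le1$. With $\hat\psi(t)=\int e^{-itu}\psi(u)\,du$, define
$$\Psi(y)=\frac1{2\pi}\int e^{ity}\hat\psi(t)\frac{h^\beta}{\varphi(t/h)}\,dt,\qquad \psi_I^\sharp(y)=h^{-1-\beta}\,\Psi\Big(\frac{y-x}h\Big).$$
Moving the contour upward shows that $\Psi(y)=0$ for $y>1$. Consequently
$$\mathbb E\,\psi_I^\sharp(u+E)=\psi_I(u),\qquad \psi_I^\sharp=0\ \text{ on }(\tau,\infty). \tag{2.13}$$

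The multiplier $h^\beta/\varphi(t/h)$ is $O((h+|t|)^\beta)$, and its derivative is $O((h+|t|)^{\beta-1})$. Since $\beta>1/2$, Plancherel's theorem gives $\int(1+y^2)(\Psi^2+\Psi'^2)\lesssim1$. By the Cauchy–Schwarz inequality,
$$\sum_{l\in\mathbb Z}\Big(\sup_{[l,l+1]}|\Psi|+\int_l^{l+1}|\Psi'|\Big)\lesssim1 .$$

By (2.13), $\int D_j'\psi_I=\int\psi_I^\sharp\,d(D_j*g)$. Integrate by parts on consecutive intervals of length $h$ to the left of $x+h$. On the event of Lemma 2.1,
$$N_I(D_j')\lesssim h^{-1-\beta}\varpi(h)\,\xi_n=\xi_nh^{-\beta-1/2}.$$
Thus (2.2) holds with $h_0=(\log n/n)^{1/(2k+2\beta+5)}$. Lemma 2.4 completes the proof, the exceptional event again contributing $O(1/n)$. ∎

## 3. SHARPNESS

### 3.1 Introduction

We now construct two models that the data cannot separate.

**Theorem 3.1.** Fix $k>3$, $\beta>1/2$, $\tau>0$ and $\bar\rho\ge3/2$, and let $L$ be sufficiently large. Consider the models that satisfy Assumptions A, B and C with $J=1$, have $g\in\mathcal G_\beta$, and are censored at $C\equiv\tau$.

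**(a)** If $\bar\rho\ge k+3/2$, two of these models have the same law of $(W,\delta,Z)$ and different regression functions on $[0,\tau]$.

**(b)** If $\bar\rho<k+3/2$, then for large $n$,
$$\inf_{\tilde m_n}\sup\mathbb E\|\tilde m_n-m\|^2\gtrsim n^{-2(k+3/2-\bar\rho)/(2k+2\beta+5)},$$
where the infimum is over all estimators and the supremum is over these models.

### 3.2 Data Generation

Put $\rho=\bar\rho$, $a=\rho-3/2$, $d_0=\tau/8$ and $x_*=\tau-d_0$. Choose a smooth $m$ on $[0,\tau]$ with exactly two returns, both with non-zero slope, such that
$$m(x)=x\ \text{ on }[0,d_0],\qquad m(x_*+t)=t/\rho\ \text{ for }0\le t\le d_0 .$$
The first return has a negative ratio, and the second, $x_*$, has ratio $\rho$.

Extend $m$ as a constant to $[\tau,\tau+1)$. Let it equal $-1,0,1$ on the next three unit intervals, and $1$ thereafter. Let $f$ equal $f_0=1/(\tau+4)$ on $[0,\tau+4)$ and zero elsewhere.

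For a forcing term $r$, consider the equation
$$(1+S'')(t^2/\rho^2+2S+r)=(t/\rho+S')^2,\qquad 0<t\le d_0 . \tag{3.1}$$
Below, $c>0$ is a small constant.

**Lemma 3.1.** In each of the following cases, (3.1) has a solution $S$ whose extension by zero to $t\le0$ has $C^{k+2}$ norm $O(c)$.

**(i)** Let $a\ge k$ and $r=0$. Then $S$ can be chosen with $S'-tS''/\rho\not\equiv0$.

**(ii)** Let $a<k$ and $r(t)=ch^{k+2}\psi(t/h)$, where $h$ is small and $\psi\in C_c^\infty(1,2)$ is a suitable fixed function orthogonal to polynomials of degree at most $\lceil\beta\rceil$. Then $S$ can be chosen with $\sup|S'-tS''/\rho|\gtrsim ch^{k-a}$.

*Proof.* For $\mathbf y=(S/t^2,S'/t)^T$, equation (3.1) becomes
$$t\,\mathbf y'=H\mathbf y-(0,\rho^2r/t^2)^T+\mathcal R(\mathbf y,r/t^2),$$
where $\mathcal R$ is smooth and vanishes to second order at zero. Use a Euclidean norm in which $u^H$ is $u^a$ times a rotation. Wherever $r=0$ and $\mathbf y$ is small,
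$$t\,(\log|\mathbf y|)'=a+O(|\mathbf y|). \tag{3.2}$$

In case (i), solve backward from a value of size $c$ at $t=d_0$. Then (3.2) gives $|\mathbf y|\asymp ct^a$ on $(0,d_0]$.

In case (ii), choose $\psi$ so that also $\int\psi(u)u^{-3-\lambda}du\ne0$. This is possible because $u^{-3-\lambda}$ is not a polynomial. Solve forward with $S=0$ on $(0,h]$. Variation of constants gives $|\mathbf y(2h)|\asymp ch^k$. Then (3.2) gives
$$|\mathbf y(t)|\asymp ch^k(t/h)^a\quad\text{on }[2h,d_0].$$
This includes $a=0$, because $h^k\log(1/h)\to0$.

In both cases $|\mathbf y|+|r|/t^2\lesssim ct^k$. Differentiating the system gives $|S^{(l)}|\lesssim ct^{k+2-l}$ for each fixed $l$, which implies the Hölder bound.

Finally, where $r=0$,
$$S'-tS''/\rho=t\{2\rho y_1-y_2+O(|\mathbf y|^2)\}.$$
The direction of $\mathbf y$ makes a half-turn over a bounded interval of $\log t$. This expression therefore reaches the order of $|\mathbf y(d_0)|$, which proves both remaining claims. ∎

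Let $(\tilde f,\tilde m)=(f,m)$ on $[0,x_*]$. At $x=x_*+t\le\tau$, put
$$\tilde f=f_0(1+S''),\qquad \tilde m=\frac{t/\rho+S'}{1+S''} .$$
Extend both as constants to $[\tau,\tau+1)$, and let $\tilde m=m$ afterwards. On the next three unit intervals, take $\tilde f$ piecewise constant, and zero thereafter, so that
$$\int\tilde f\tilde m^j=\int fm^j,\qquad j=0,1,2. \tag{3.3}$$
This is a Vandermonde system, and the three values are $f_0+O(c)$. The function $\tilde m$ has the same returns and ratios as $m$.

Let $\kappa(x_*+t)=S'''(t)$ for $0\le t\le d_0$. On $(\tau,\tau+1]$, let $\kappa$ be the constant that makes $\int\kappa=0$, and let $\kappa=0$ elsewhere. Let $g_1$ be the gamma density with shape $\beta$ and unit scale, and put
$$g_0=g_1+\kappa*g_1 .$$
Since $|\kappa*g_1|\lesssim cg_1$, this is a probability density. The transform $\hat\kappa(t)=\int e^{itx}\kappa(x)\,dx$ is $O(c)$ in the upper half-plane. Also $\hat\kappa'(t)=O(1/(1+|t|))$ on the real line, because $\kappa$ has bounded variation and compact support. Hence $g_0,g_1\in\mathcal G_\beta$ for large $L$.

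Model 0 is $(f,m,g_0)$, and Model 1 is $(\tilde f,\tilde m,g_1)$. In both, $Z$ takes the values $-z_0,0,z_0$, where $z_0\ge4\sup(|m|+|\tilde m|)$ is fixed. Set $\sigma^2=z_0^2/2$ and, with each model's own moments,
$$P(Z=\pm z_0\,|X)=\frac{\mu_2\pm z_0\mu_1}{2z_0^2},\qquad P(Z=0\,|X)=1-\frac{\mu_2}{z_0^2} .$$
These probabilities are bounded below. Both models satisfy the assumptions of Theorem 3.1 for large $L$.

### 3.3 Discussion and Results

*Proof of Theorem 3.1.* Recall that $f=f_0$ and $m(x)=x$ on $[0,d_0]$. At $x=x_*+t\le\tau$, we therefore have
$$\kappa*f=f_0S'',\qquad \kappa*(fm)=f_0S',\qquad \kappa*(fm^2)=2f_0S .$$
By (3.1), on $[0,\tau]$,
$$F_j+\kappa*F_j-\tilde F_j=\begin{cases}0,&j=0,1,\\-f_0\,r(\cdot-x_*),&j=2.\end{cases}$$
The conditional law of $Z$ is linear in $(1,\mu_1,\mu_2)$, and $g_1$ is supported on $[0,\infty)$. So on $y\le\tau$, the two densities of $(Y,Z)$ differ by a bounded multiple of $(r*g_1)(y-x_*)$.

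By (3.3), the marginal laws of $Z$ agree. The probabilities of the three censored outcomes therefore differ by the integrals of those same differences, with opposite sign.

In case (a), we have $r=0$. The observable laws coincide, while $m\ne\tilde m$ by Lemma 3.1(i).

In case (b), the densities are bounded below on $[x_*,\tau]$, and so are the probabilities of the censored outcomes. The chi-squared divergence for one observation is thus
$$\lesssim\|r*g_1\|_{L^2}^2\lesssim h^{2k+2\beta+5}\int|\hat\psi(u)|^2|u|^{-2\beta}du\lesssim h^{2k+2\beta+5}.$$
With $h=n^{-1/(2k+2\beta+5)}$, the divergence for $n$ observations is bounded. Lemma 3.1(ii) gives $\|m-\tilde m\|\gtrsim h^{k-a}$. Le Cam's two-point bound [14, Theorem 2.2] completes the proof. ∎

Theorems 2.3 and 3.1 together determine the minimax exponent in Setting I with $J=1$. At $\bar\rho=3/2$, it is the Fan–Truong exponent with $\beta$ replaced by $\beta+2$. It then decreases linearly in $\bar\rho$, and reaches zero exactly where identification fails.

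The failure requires both the unknown error law and the restriction to two moments. A known deconvolvable $g$ identifies $F_0$ and $F_1$ directly, and Setting II places no bound on the ratios beyond (C1).

## 4. CONCLUSION AND FUTURE STUDIES

Under Assumptions A, B and (C1), a regression function can be recovered from a single contaminated and right censored measurement with an unknown deconvolvable error distribution. With constant variance alone, this holds when every return ratio is below $k+3/2$, and that value is sharp. With a constant third moment as well, it holds for all ratios.

The upper and lower bounds for $J=1$ differ by a power of $\log n$. We do not claim that the rates are optimal for several steep returns, in Setting II, or for normal errors. The cases $f(0)=0$ and $m'(0)=0$ are not covered, and the latter includes the second test function of [1]. The estimator uses $k$ and $L$, and we have not studied how to compute it efficiently.
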